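\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\qed{\hfill $\Box$}

\begin{document}
\title{A Short Proof of Bounds on Asymptotic Rate of Capacitive Crosstalk Avoidance Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a crosstalk avoidance code with a stateful encoder and a stateless decoder,
the largest message alphabet has size $S(G)$, the {\em subgraph domatic number}
of the graph $G$ of permitted transitions.
Wadayama and Izumi proved that, if the edge density $\epsilon(G_n)$ of undirected graphs $G_n$
with $2^n$ nodes has exponential growth rate $\alpha>0$, then the upper growth rate of
$S(G_n)$ lies between $\alpha$ and $(1+\alpha)/2$.
Their proof invokes a theorem on domatic partitions that rests on the Lov\'asz local lemma.
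This paper gives a short proof directly from the definitions.
Since every coloring of a subgraph with $S(G_n)+1$ colors fails to be domatic,
one union bound limits the number of edges of $G_n$.
Together with a count of pairs of colors, this gives
$\epsilon(G_n)/(2n) \le S(G_n) \le 1+\sqrt{2^{n+1}\epsilon(G_n)}$
for every $n\ge 1$, and the theorem follows by taking logarithms.
\end{abstract}

\section{Introduction}

Neighboring lines of an on-chip bus are capacitively coupled, and their signals
are delayed when they switch in opposite directions.
A {\em crosstalk avoidance code} keeps such transitions, for instance
${\tt 10} \leftrightarrow {\tt 01}$, off the bus.
The encoder may remember the last word it sent.
If the decoder looks only at the current word, a corrupted word
spoils at most one message.

Victor and Keutzer \cite{Victor} studied the rates attainable when both ends of the bus
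have memory and when neither has.
The mixed case just described was treated by Wadayama and Izumi \cite{WI}.
They expressed the best rate through the subgraph domatic number, a graph parameter
introduced by Wadayama, Izumi and Ono \cite{WIO}.
Their main theorem \cite[Theorem 1]{WI} concerns graphs with $2^n$ nodes and edge density
$2^{\alpha n+o(n)}$, where $\alpha>0$. It places the upper growth rate of this parameter
between $\alpha$ and $(1+\alpha)/2$.

The work lies in the lower bound. In \cite{WI}, the graph is pruned to a subgraph
of large minimum degree $\delta$ \cite{Diestel}. A theorem of Feige, Halld\'orsson,
Kortsarz and Srinivasan \cite{FHKS} then supplies $(1-o(1))(\delta+1)/\ln\Delta$
disjoint dominating sets, where $\Delta$ is the maximum degree.
That theorem is proved by a two-phase application of the local lemma.
The earlier paper \cite{WIO} follows the same plan with a single application.
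The shortest route we can assemble from the literature uses instead a second bound of
\cite{FHKS}, which has the number of nodes in place of $\Delta$ and needs no local lemma.
There one chooses a number of colors slightly below a threshold, colors at random,
shows that almost all color classes are dominating, and merges the others into a
dominating class. Both bounds are outlined in \cite[Section 2.3]{Feige}.

This paper proves the full theorem by arguing in the opposite direction.
We start from the subgraph domatic number $s$ and bound the number of edges.
With $s+1$ colors, a random coloring of any subgraph fails {\em with probability one},
and a single line of calculation turns this fact into a node of degree at most $2ns$.
There is no number of colors to tune or round, no coloring to repair, and no error term.
The upper bound comes from counting pairs of color classes.
No outside result is invoked, and the resulting inequalities hold for every $n \ge 1$.

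The tools are classical, and we claim only the shorter argument.
The estimate for a color missing from a neighborhood is the one used in \cite{FHKS} and
\cite{WIO}, and union bounds of this kind go back to Erd\H{o}s \cite{Erdos}.
Counting edges by deleting nodes of small degree is the standard degeneracy argument,
which is the counting form of pruning.
The count of pairs of classes is familiar from the chromatic number \cite{Diestel}.

The whole proof is in Section \ref{sec:bounds} and needs only the definitions of
Section \ref{sec:pre}. The other sections recall from \cite{WI} how the theorem
applies to buses.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

All graphs and subgraphs are finite, simple and undirected, and have at least one node.
For a graph $G=(V,E)$, we write $\delta(G)$ for the minimum degree and
$\epsilon(G)\defeq |E|/|V|$ for the {\em edge density}.
The {\em closed neighborhood} of a node consists of the node and its neighbors.
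We put $[1,M]\defeq\{1,\ldots,M\}$.

\subsection{Subgraph domatic partitions (SubDP)}

\begin{definition}[Domatic coloring]
A map $c:V\to[1,M]$ is a {\em domatic coloring} of $G=(V,E)$ with $M$ colors if every
closed neighborhood contains all $M$ colors.
\end{definition}

Equivalently, the color classes partition $V$ into $M$ dominating sets.

\begin{definition}[SubDP number \cite{WIO,WI}]
The {\em subgraph domatic number}, or {\em SubDP number}, $S(G)$ is the largest $M$
for which some subgraph of $G$ has a domatic coloring with $M$ colors.
\end{definition}

One color is always possible, and a domatic coloring uses all its colors.
Hence $1\le S(G)\le |V|$.

\section{$(p,q)$-transition free codes}

Fix distinct binary strings $p$ and $q$ of length $k$.
Two words in $\{{\tt 0,1}\}^n$ are {\em $(p,q)$-transition free} unless there are
$k$ consecutive positions at which one reads $p$ and the other reads $q$.
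In particular, a word may always be repeated.

\begin{definition}[$(p,q)$-transition free graph]
The graph $G(p,q,n)$ has node set $\{{\tt 0,1}\}^n$, and its edges are the
$(p,q)$-transition free pairs of distinct words.
\end{definition}

\begin{definition}[Code with stateless decoder]
A code with $M$ messages consists of a nonempty set of states $U\subseteq\{{\tt 0,1}\}^n$,
an encoder ${\cal E}:[1,M]\times U\to U$ and a decoder ${\cal D}:U\to[1,M]$.
For all $m\in[1,M]$ and $x\in U$, the words $x$ and ${\cal E}(m,x)$ must be
$(p,q)$-transition free, and ${\cal D}({\cal E}(m,x))=m$ must hold.
\end{definition}

Here $x$ is the word now on the bus and ${\cal E}(m,x)$ is the next one.
Let $R(p,q,n)$ be the largest value of $(\log_2 M)/n$ over such codes.
The {\em asymptotic rate} is
\[
R(p,q)\defeq\limsup_{n\to\infty}R(p,q,n).
\]

\section{Growth rate of SubDP number}

\subsection{Code rate and SubDP number}

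Given $U$ and ${\cal D}$, an encoder exists exactly when, for every $x\in U$ and every $m$,
some word of $U$ equal or adjacent to $x$ decodes to $m$.
This says that ${\cal D}$ is a domatic coloring of the subgraph of $G(p,q,n)$ induced by $U$.
Adding edges keeps a coloring domatic, so the SubDP number is attained on an induced subgraph.
We thus recover the identity of \cite{WI}:
\begin{equation}\label{rate}
R(p,q,n)=\frac1n\log_2 S(G(p,q,n)).
\end{equation}

\subsection{Bounds on growth rate of SubDP number}\label{sec:bounds}

The bounds on the upper limit in (\ref{asym}) below are Theorem 1 of \cite{WI}.

\begin{theorem}\label{main}
For $n=1,2,\ldots$, let $G_n=(V_n,E_n)$ be a graph with $2^n$ nodes. Then
\begin{equation}\label{finite}
\frac{\epsilon(G_n)}{2n}\le S(G_n)\le 1+\sqrt{2^{n+1}\epsilon(G_n)}
\end{equation}
for every $n$. In particular, if the limit
$\alpha\defeq\lim_{n\to\infty}(1/n)\log_2\epsilon(G_n)$ exists and is positive, then
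\begin{equation}\label{asym}
\alpha\le\liminf_{n\to\infty}\frac{\log_2 S(G_n)}{n}
\le\limsup_{n\to\infty}\frac{\log_2 S(G_n)}{n}\le\frac{1+\alpha}{2}.
\end{equation}
\end{theorem}

\noindent
(Proof of Theorem \ref{main})
Put $s=S(G_n)$. Take any subgraph $H$ of $G_n$, put $d=\delta(H)$, and color the nodes
of $H$ independently and uniformly with $s+1$ colors.
By the definition of $s$, in every outcome some closed neighborhood of $H$ misses some color.
There are at most $2^n(s+1)$ choices of a node and a color, and each closed neighborhood
has at least $d+1$ nodes. The union bound gives
\begin{equation}\label{union}
1\le 2^n(s+1)\left(\frac{s}{s+1}\right)^{d+1}
=2^n s\left(1+\frac1s\right)^{-d}\le 2^{2n-d/s},
\end{equation}
where the last step uses $s\le 2^n$ and $(1+1/s)^s\ge 2$.
Thus every subgraph has a node of degree at most $2ns$.
Deleting such nodes one at a time until none is left shows that
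$|E_n|\le 2ns\,|V_n|$. This is the lower bound in (\ref{finite}).

In a domatic coloring of a subgraph with $s$ colors, a node of color $i$ has a neighbor
of each color $j\ne i$. Every pair of colors therefore occurs on an edge, so
$|E_n|\ge\binom s2\ge (s-1)^2/2$. This is the upper bound in (\ref{finite}).

Substituting $\epsilon(G_n)=2^{\alpha n+o(n)}$ into (\ref{finite}) and taking logarithms
gives (\ref{asym}). \qed

\medskip
Sharpness was noted in \cite{WI} for $\alpha=1$. In fact, both ends of (\ref{asym}) are
attained for each $\alpha\in(0,1]$.
The SubDP number of a disjoint union of cliques is the size of the largest clique,
because that clique can be given distinct colors and no closed neighborhood is larger.
Splitting the $2^n$ nodes into cliques of size $2^{\lceil\alpha n\rceil}$ attains the lower end.
One clique of size $2^{\lceil(1+\alpha)n/2\rceil}$, with all other nodes isolated,
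attains the upper end. In both examples the edge density is $2^{\alpha n+o(n)}$.

Little is lost by avoiding the local lemma. It serves to replace the logarithm of the
number of nodes by the logarithm of the maximum degree, and both are of order $n$
when $\alpha>0$.

\section{Growth rate of edge density}

To apply Theorem \ref{main} to a bus, it remains to count edges.
For $p={\tt 10}$ and $q={\tt 01}$ we use the transfer matrix of \cite{WI},
with its four states merged into two.

An ordered pair of words $(a,b)$ is transition free exactly when the columns
$({\tt 1,0})$ and $({\tt 0,1})$ are never adjacent in the sequence
$(a_1,b_1),\ldots,(a_n,b_n)$.
Let $u_n$ and $w_n$ count the transition free pairs with $a_n=b_n$ and $a_n\ne b_n$,
respectively. Then $u_1=w_1=2$ and
\begin{equation}
\begin{pmatrix}u_{n+1}\\ w_{n+1}\end{pmatrix}
=\begin{pmatrix}2&2\\ 2&1\end{pmatrix}
\begin{pmatrix}u_n\\ w_n\end{pmatrix}.
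\end{equation}
The matrix has the eigenvalue $\lambda=(3+\sqrt{17})/2>2$ with the positive eigenvector
$(2,\lambda-2)^T$. The initial vector lies entrywise between two positive multiples of
this eigenvector, and the matrix preserves entrywise inequalities.
Hence $u_n+w_n=\Theta(\lambda^n)$.
Removing the $2^n$ pairs with $a=b$ and forgetting the order of each pair, we obtain
\begin{equation}
\epsilon(G({\tt 10},{\tt 01},n))=\frac{u_n+w_n-2^n}{2^{n+1}}
=\Theta\bigl((\lambda/2)^n\bigr).
\end{equation}
Theorem \ref{main} applies with $\alpha=\log_2(\lambda/2)$, and (\ref{rate}) gives
Corollary 1 of \cite{WI}.

\begin{corollary}
With a stateful encoder and a stateless decoder, the asymptotic rate of
$({\tt 10},{\tt 01})$-transition free codes satisfies
\begin{equation}
\log_2\frac{3+\sqrt{17}}{4}\le R({\tt 10},{\tt 01})\le\frac12\log_2\frac{3+\sqrt{17}}{2}.
\end{equation}
\end{corollary}

Numerically, $0.8325<R({\tt 10},{\tt 01})<0.9163$.

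\end{document}
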